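# The worst-case False Discovery Rate under strong mixing, on logarithmic average

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the plug-in method at level ρ for stationary strongly mixing p-values, when the proportion of false nulls is known. Let κ be the ratio between the level in use and the critical level. For κ > 1 the False Discovery Rate (FDR) is known to tend to ρ. We treat κ < 1, with no assumption on the joint tails. For ρ ≤ 1/2, a concave alternative distribution, and mixing coefficients that decay faster than every negative power of log n, the worst-case FDR, averaged logarithmically over the number of tests, is ρ{1 + log(1/(1−κ+ρ)) + O(κ)}. The implied constant is absolute. Explicit upper bounds hold as soon as Σα(n)/n < ∞. Examples show that neither the averaging nor stationarity can be dropped.

**Keywords:** Multiple Hypothesis Testing, False Discovery Rate, α-mixing, Criticality

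## 1. Introduction

The method of Benjamini and Hochberg (1995) controls the FDR for independent tests, and Benjamini and Yekutieli (2001) extended the guarantee to positive regression dependence. Farcomeni (n.d., Theorem 1) stated that the plug-in version has limiting FDR equal to its nominal level ρ whenever the p-values are α-mixing with α(n) ≤ Cn^{−3−δ}, for any non-uniform distribution under the alternative.

Later work shows that there are two regimes, separated by a critical level (Chi, 2007). Above it, a positive fraction of the hypotheses is rejected, and convergence of the empirical distributions is enough (Storey, Taylor and Siegmund, 2004; Ferreira and Zwinderman, 2006). Below it, that fraction vanishes, and Gontscharuk and Finner (2013) showed that such convergence then no longer suffices. The second regime occurs at all small levels when the likelihood ratio is bounded.

The published results we know that reach this regime use further structure. Wu (2008) assumes conditional independence given the hypotheses, and Clarke and Hall (2009) study linear processes. Su (2018) assumes positive dependence among the nulls. Shang and Guo (2026) treat Gaussian statistics with logarithmically decaying correlations.

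In this paper we determine what stationarity and α-mixing alone guarantee below the critical level. True and false nulls may depend on each other, and small p-values may cluster in any way. Farcomeni's conclusion then fails, since the FDR can approach one along a subsequence. On logarithmic average, however, the FDR obeys a bound that depends only on ρ and on the distance from criticality. This holds under mixing conditions much weaker than polynomial decay. For every concave alternative below the critical level, the bound is attained up to a term of order ρκ.

## 2. Background

Let $H_i=1$ if the $i$-th null hypothesis is false and $H_i=0$ otherwise, and let $p_i$ be its p-value. Unless stated otherwise, $(H_i,p_i)_{i\in\mathbb Z}$ is strictly stationary, with $P(H_i=1)=a$. The variable $p_i$ is uniform given $H_i=0$ and has distribution function $F$ given $H_i=1$. Its marginal distribution function is $G(t)=(1-a)t+aF(t)$ on $[0,1]$.

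The coefficient $\alpha(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all events $A$ determined by the pairs up to index $i$, and all events $B$ determined by the pairs from index $i+n$ on.

Throughout, $0<\rho\le1/2$, $\rho<1-a$, and $q=\rho/(1-a)$. Let $\widehat G$ be the empirical distribution function of $p_1,\dots,p_m$. The plug-in method with known $a$ (Genovese and Wasserman, 2002) rejects the p-values not exceeding
$$T_m=\max\{t\ge0:q\widehat G(t)\ge t\}.$$
Let $\Gamma_m$ be the proportion of rejections that are false, with $0/0=0$, and let $\mathrm{FDR}_m=E\Gamma_m$. Define
$$\kappa=\sup_{0<t\le1}\frac{qG(t)}t,\qquad \operatorname{Av}(x_m)=\limsup_{M\to\infty}\frac1{\log M}\sum_{m\le M}\frac{x_m}m .$$
We always have $\kappa\ge\rho$, and the critical level corresponds to $\kappa=1$.

The quantity $\operatorname{Av}(\mathrm{FDR}_m)$ is the upper limit of the FDR when the number of tests is drawn from $\{1,\dots,M\}$ with probabilities proportional to $1/m$, independently of the data. It is at least $\liminf\mathrm{FDR}_m$, and it equals $\lim\mathrm{FDR}_m$ when that limit exists.

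## 3. Asymptotic Behaviour of the Plug-in Method Under Strong Mixing

We begin with explicit bounds. Part (i) is the known case, included for completeness.

**Theorem 1** *Let the sequence be stationary, with*
$$\sum_n\alpha(n)/n<\infty.\tag{1}$$

*(i) If $\kappa>1$, then $\mathrm{FDR}_m\to\rho$.*

*(ii) If $\kappa<1$, then $\operatorname{Av}(\mathrm{FDR}_m)\le\rho/(1-\kappa)^2$.*

*(iii) For every $\kappa$, $\operatorname{Av}(\mathrm{FDR}_m)\le\rho\{2+\log((1-\rho)/\rho)\}$.*

Our main result gives the true dependence on $\kappa$.

**Theorem 2** *There are absolute constants $C,c>0$ for which the following holds whenever $\kappa<1$.*

*(i) If the sequence is stationary and*
$$\alpha(n)(\log n)^A\to0\quad\text{for every }A>0,\tag{2}$$
*then*
$$\operatorname{Av}(\mathrm{FDR}_m)\le\rho\Big\{1+\log\frac1{1-\kappa+\rho}+C\kappa\Big\}.$$

*(ii) Suppose $qG(t)/t\to\kappa$ as $t\downarrow0$, as happens when $F$ is concave. Let $W$ be the supremum of $\operatorname{Av}(\mathrm{FDR}_m)$ over stationary sequences with the given $a$ and $F$ and with exponentially decaying $\alpha(n)$. Then*
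$$W\ge\rho\Big\{1+\log\frac1{1-\kappa+\rho}-4\kappa\Big\}\qquad\text{and}\qquad W\ge\rho(1+c\kappa).$$

The last theorem explains the form of these statements.

**Theorem 3** *(i) For all $a$ and $F$ with $\kappa<1$, there is a stationary, exponentially mixing sequence with*
$$\limsup_m\mathrm{FDR}_m=\limsup_M\frac1M\sum_{m\le M}\mathrm{FDR}_m=1.$$

*(ii) For $a=0$, there is a nonstationary, exponentially mixing sequence of uniform p-values with $\mathrm{FDR}_m\to1$.*

Note that (2) implies (1), and that both hold when $\alpha(n)=O(n^{-\delta})$ for some $\delta>0$. The examples satisfy Farcomeni's mixing condition, so his theorem needs a further assumption, such as $\kappa>1$.

Taking $\kappa$ close to one shows that Theorem 1(iii) is sharp up to $O(\rho)$. We do not determine the exact form of the $O(\kappa)$ term in Theorem 2. At $\kappa=1$ we prove only Theorem 1(iii).

The results apply to the classical method on replacing $\rho$ by $(1-a)\rho$. The proof of Theorem 1(iii) also covers any estimator $\widehat a$ with $(\widehat a-a)_+\to0$ in probability.

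## 4. Proofs

Intervals of indices are finite sets of consecutive integers. For a set $I$ of indices, let $S_I(t)$ count the $p_i\le t$ with $i\in I$, and let $V_I(t)$ count the null ones among them. Put
$$Y_I(t)=\frac{qS_I(t)}{|I|t},\qquad Y^0_I(t)=\frac{qV_I(t)}{|I|t}.$$
Let $T_I$ and $R_I$ be the threshold and the number of rejections when the method is applied to $I$. The subscript $m$ stands for $I=[1,m]$. We have
$$qR_I=|I|T_I,\qquad qS_I(t)<|I|t\quad\text{for }t>T_I.\tag{3}$$

Mixing implies ergodicity, so $S_m/m$ and $V_m/m$ converge uniformly to their means, almost surely. In particular, $T_m\to0$ almost surely when $\kappa<1$.

We use stationarity in two ways. The first is the maximal ergodic inequality, valid in either direction of the index:
$$P\Big(\sup_{l\ge1}S_l(t)/l\ge u\Big)\le P(p_0\le t)/u.\tag{4}$$
The second concerns nonnegative quantities $f(I,i)$ that are unchanged when $I$, $i$ and the data are shifted together:
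$$E\sum_{i=1}^m f([1,m],i)=E\sum_{I\ni0,\ |I|=m}f(I,0).\tag{5}$$

The *null sequence* is obtained by setting $p_i=\infty$ when $H_i=1$. Lemmas 1, 2 and 3(b), and inequality (7), use only stationarity, (1), and the bound $qP(p_0\le t)\le\kappa t$ for $t>0$. They therefore apply to the null sequence with any $q'>0$ in place of $q$, provided $\kappa'=q'(1-a)<1$.

### 4.1 Isolated intervals

In this subsection $\kappa<1$. Call $I=[u,v]$ *right $(t,b)$-isolated* if $qS_{(v,v+l]}(t)\le blt$ for all $l\ge1$. Define left isolation symmetrically, and say *isolated* when both hold. If $I$ is $(t,b)$-isolated and the interval $J$ meets $I$, then
$$qS_{J\setminus I}(t)\le b|J\setminus I|t.\tag{6}$$

Put $e(t)=\alpha(\lceil t^{-1/2}\rceil)+\lceil t^{-1/2}\rceil t/q$. By (1) and the condensation test, $e$ is summable along every geometric progression tending to zero.

**Lemma 1** *Let $X\in[0,1]$ depend only on the data in $[1,m]$, and let $b>\kappa$. Then*
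$$E[X;\ [1,m]\text{ right }(t,b)\text{-isolated}]\ge(1-\kappa/b)EX-e(t),$$
$$E[X;\ [1,m]\ (t,b)\text{-isolated}]\ge(1-\kappa/b)^2EX-2e(t).$$

*Proof.* By (4), right isolation has probability at least $1-\kappa/b$. Ignore the p-values at the first $g=\lceil t^{-1/2}\rceil$ indices after $m$. This enlarges the event by a set of probability at most $gt/q$. Since $X=\int_0^11_{\{X>u\}}du$, the indicator of the enlarged event has covariance at least $-\alpha(g)$ with $X$.

This proves the first inequality, even for $X$ depending on all indices up to $m$. Apply it to $X$ times the indicator of left isolation, and then apply its mirror image. ∎

When $R_I>0$, let $\Delta_I$ be the real interval $[\,|I|/R_I,\ (|I|+1)/R_I)$. Its left endpoint is $q/T_I$ and its length is $1/R_I$.

**Lemma 2** *Let $\theta>1$ and $b=\theta^{-4}$. Let $I\subsetneq J$, with $|I|\ge1/(\theta-1)$ and $R_I,R_J>0$. Suppose (6) holds for some $t\in[\theta T_I,\theta^2T_I)$ with $t\le(\theta-1)q$. Then $\Delta_I\cap\Delta_J=\emptyset$.*

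*Proof.* Write $|I|=m$ and $|J|=m+l$, and suppose the two sets meet. Then $T_I/\theta<T_J<\theta T_I$, so $T_J\le t\le\theta^3T_J$. Also $qR_I<(m+1)T_J$.

It follows that $qS_I(T_J)<(m+1)T_J$, by monotonicity if $T_J\le T_I$ and by (3) otherwise. So $D=S_{J\setminus I}(T_J)$ satisfies $qD>(l-1)T_J$, and in particular $D\ge1$. By (6),
$$\theta qD\le lT_J<qD+T_J.$$
Hence $(\theta-1)q<T_J\le t$, a contradiction. ∎

**Lemma 3** *Let $y>\kappa$ and $0<t\le1$. Choose integers $h_i\in[2^i,2^{i+1})$ for $0\le i<n$. Then*

*(a) $\sum_iE[Y^0_{h_i}(t);\ y\le Y_{h_i}(t)<2y]\le C_*\{\rho+yn\,e(t)\}$;*

*(b) $\sum_iP(Y_{h_i}(t)\ge y)\le C_*\{1+n\,e(t)\}$.*

*Here $C_*$ depends only on $\kappa$ and $y$, and it is absolute for $y\ge4$.*

*Proof.* Take $b=\min\{2,(\kappa+y)/2\}$ and $z\ge y$. Consider the $(t,b)$-isolated intervals that contain $0$ and have $Y(t)\in[z,2z)$. For any two of them, (6) gives $z|J|\le2z|I|+b|J|$. Their lengths therefore include at most $K=3-\log_2(1-b/y)$ of the $h_i$. By (5),
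$$\sum_iE[Y^0_{h_i}(t);\ z\le Y_{h_i}(t)<2z,\ \text{isolated}]\le K\frac qtP(H_0=0,p_0\le t)=K\rho.$$

With $Y$ in place of $Y^0$ the same argument gives the bound $K$. Dividing by $z$ and summing over $z=y,2y,4y,\dots$ yields
$$\sum_iP(Y_{h_i}(t)\ge y,\ \text{isolated})\le2K/y.$$
Now apply Lemma 1, with $X=Y^01_{\{y\le Y<2y\}}/(2y)$ for (a) and $X=1_{\{Y\ge y\}}$ for (b). ∎

### 4.2 Proof of Theorem 1

(i) Choose $t_0$ with $qG(t_0)>t_0$. Almost surely $T_m\in[t_0,q]$ eventually, so $\Gamma_m=qV_m(T_m)/(mT_m)\to\rho$. Bounded convergence applies.

(ii) Fix $\theta>1$ with $b=\theta^{-4}>\kappa$, and fix $\tau\le(\theta-1)q$. When $R_I>0$, let $t(I)$ be the integer power of $\theta$ in $[\theta T_I,\theta^2T_I)$. Call $I$ *good* if $|I|\ge1/(\theta-1)$, $R_I>0$, $t(I)\le\tau$, and $I$ is $(t(I),b)$-isolated.

Apply Lemma 1 separately for each value of $t([1,m])$. Since $T_m\to0$,
$$E[\Gamma_m;\ [1,m]\text{ good}]\ge(1-\kappa/b)^2\mathrm{FDR}_m-2\sum_{\theta^j\le\tau}e(\theta^j)-o(1).$$

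We bound the left side with a random chain, as in Lubell's (1966) proof of Sperner's lemma. Let $U_1,U_2,\dots$ be independent uniform variables, independent of the data. Start from $I_1=\{0\}$. Obtain $I_m$ by extending $I_{m-1}$ one step to the left if $U_m<U_1$, and one step to the right otherwise. The rank of $U_1$ is uniform, so $I_m$ is uniform among the $m$ intervals of length $m$ containing $0$. By (5),
$$\sum_{m\le M}\frac{E[\Gamma_m;\text{ good}]}m=E\sum_{m\le M}\frac{1\{H_0=0,\ p_0\le T_{I_m},\ I_m\text{ good}\}}{R_{I_m}}.$$

By Lemma 2, the nonzero terms on the right are the lengths of disjoint intervals $\Delta_{I_m}$. These all lie in $(0,\theta q/p_0)$. The expectation is thus at most
$$(1-a)\int_0^1\min(M,\theta q/p)\,dp=\theta\rho\log M+O(1).$$
Let $M\to\infty$, then $\tau\downarrow0$, then $\theta\downarrow1$.

(iii) We first show that
$$\operatorname{Av}\big(P(R_m>0)\big)\le\kappa/(1-\kappa)\qquad\text{when }\kappa<1.\tag{7}$$
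Define goodness as above, but with right isolation only. By Lemma 2, the sets $\Delta_m$ of the good intervals $[1,m]$, $m\le M$, are disjoint subsets of $[1,M+1]$. Each has measure at least $1/(\theta m)$ under $dz/z$.

If $z\in\Delta_m$, then $S_m(\theta q/z)\ge R_m\ge m/z$. By (4), a given $z$ is covered with probability at most $\theta\kappa$. Thus
$$\sum_{m\le M}P([1,m]\text{ good})/m\le\theta^2\kappa\log(M+1).$$
The first part of Lemma 1 and the same passage to the limit give (7).

We finish with the linking argument of Su (2018). If $\Gamma_m\ge y>0$, then $(q/y)V_m(T_m)\ge mT_m>0$. So the method with $q'=q/y$ makes a rejection on the null sequence, for which $\kappa'=\rho/y$. By (7) and Fatou's lemma,
$$\operatorname{Av}(\mathrm{FDR}_m)\le2\rho+\int_{2\rho}^1\frac{\rho\,dy}{y-\rho}=2\rho+\rho\log\frac{1-\rho}\rho.$$
For an estimated $a$, the same inclusion holds with probability tending to one after $q$ is replaced by any larger constant. Let that constant decrease to $q$. ∎

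### 4.3 An anti-concentration inequality

Write $\varepsilon=1-\kappa>0$. In this subsection and the next, $C$ denotes absolute constants. The following lemma is in the spirit of the Littlewood–Offord inequality of Erdős (1945).

**Lemma 4** *Let $X(s)$ be a Lévy process with values in $\{0\le x_1\le\dots\le x_d\}$. Suppose $EX_i(1)\le\kappa c_i$, where $c_i\in[1/2,1]$. Put $D(s)=\max_iX_i(s)/c_i-s$. Then, for every $d$ and every $\zeta>0$,*
$$\int_{1/2}^2P(|D(s)|\le\zeta)\,ds\le C(\zeta/\varepsilon)^{1/7}.$$

*Proof.* We may assume $\zeta\le\varepsilon$. Put $A=(\varepsilon/\zeta)^{4/7}$. The process is a drift plus the sum of a Poisson process of jumps, whose intensity $\nu$ is carried by the cone.

The numbers $\sigma_i=\int\min(x_i/\zeta,1)^2d\nu$ are nondecreasing in $i$. Let $D^-$ and $D^+$ be defined like $D$, with the maximum restricted to $\sigma_i\le A$ and to $\sigma_i>A$ respectively. Since $D$ equals one of them, it suffices to treat each, omitting an empty class.

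*Small fluctuations.* Let $i_0$ be the last index with $\sigma_i\le A$. Call a jump large if $x_{i_0}>\zeta$. Large jumps have rate at most $A$. Let $M^*$ be the maximum absolute value of the centred sum of the other jumps, over $s\le2$ and coordinates $i\le i_0$. We claim that $EM^*\le C\zeta\sqrt A$.

Subtract an independent copy. This doubles the intensity and gives the jumps independent random signs. Condition on the times and sizes of the jumps. Lévy's maximal inequality reduces the problem to $s=2$, at the cost of a factor two.

Let $v_i=\sum x_i^2$, summed over the jumps. For $i<i'$ we have $\sum(x_{i'}-x_i)^2\le v_{i'}-v_i$. The covering number of the coordinates at Euclidean radius $r$ is therefore at most $1+v_{i_0}/r^2$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the conditional expected maximum by $C\sqrt{v_{i_0}}$. Since $Ev_{i_0}\le4A\zeta^2$, the claim follows.

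If there is no large jump in $(s,s']$, then
$$D^-(s')-D^-(s)\le-\varepsilon(s'-s)+4M^*.$$
Between consecutive large jumps, $D^-$ thus spends time at most $(2\zeta+4M^*)/\varepsilon$ in $[-\zeta,\zeta]$. The large jumps are independent of $M^*$, so the expected total time is at most $CA^{3/2}\zeta/\varepsilon$.

*Large fluctuations.* Let $i_1$ be the first index with $\sigma_i>A$. Fix $s\in[1/2,2]$, and put $f(x)=\min(x_{i_1}/\zeta,1)$ and $\Sigma=s\sigma_{i_1}$. Adding a jump $x$ increases $D^+(s)$ by at least $\zeta f(x)$.

Let $P_\lambda$ be the law in which the jumps up to time $s$ have intensity $s(1+\lambda f)\nu$. Couple these laws by adding jumps as $\lambda$ grows. The sum of $f$ over the added jumps is a compound Poisson process in $\lambda$, with mean rate $\Sigma$ and jumps at most one.

Let $\mathcal E=\{|D^+(s)|\le\zeta\}$. Once $\mathcal E$ holds, it fails for good when this sum has grown by more than two. Wald's identity gives $\int_0^\infty P_\lambda(\mathcal E)\,d\lambda\le3/\Sigma$. Hence $P_\lambda(\mathcal E)\le3\Sigma^{-1/2}$ for some $\lambda\le\Sigma^{-1/2}$. For this $\lambda$,
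$$E_\lambda\Big(\frac{dP_0}{dP_\lambda}\Big)^2=\exp\int\frac{s\lambda^2f^2}{1+\lambda f}\,d\nu\le\exp(1).$$
By the Cauchy–Schwarz inequality, $P_0(\mathcal E)\le CA^{-1/4}$.

With our choice of $A$, both bounds equal $C(\zeta/\varepsilon)^{1/7}$. ∎

### 4.4 Proof of Theorem 2(i)

It is enough to prove
$$\operatorname{Av}(\mathrm{FDR}_m)\le\rho\{\log(1/\varepsilon)+C\}.\tag{8}$$
Indeed, for $\kappa>1/2$ the result follows from (8) and Theorem 1(iii), because $\max(\varepsilon,\rho)\ge(\varepsilon+\rho)/2$. For $\kappa\le1/2$, Theorem 1(ii) gives the bound $\rho(1+6\kappa)$, and the logarithm in the statement is nonnegative.

Put $\Lambda=1+\log(2/\varepsilon)$ and $b=2^{\lceil\Lambda\rceil}$, and fix an integer $k\ge4b^3/\varepsilon$. For $m\ge k$, divide $[1,m]$ into the blocks $(\lfloor(u-1)m/k\rfloor,\lfloor um/k\rfloor]$, $1\le u\le k$. Their lengths lie between $m/(2k)$ and $2m/k$. Divide other intervals by translation.

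When $R_I>0$, let $t_I$ be the power of two in $[T_I,2T_I)$. Call a block $B$ of $I$ *heavy* if $qS_B(t_I)\ge\varepsilon|I|t_I$. Heavy blocks will produce the logarithm in (8), and the others will contribute $O(\rho)$.

**Step 1: heavy blocks.** Let $\Gamma^h_m$ be the part of $\Gamma_m$ due to heavy blocks. Say that $I\ni0$ is *counted* if:

- $k\le|I|\le M$;
- index $0$ is falsely rejected in $I$ and lies in a heavy block of $I$;
- $I$ is $(bt_I,b)$-isolated.

Suppose $I$ and $J$ are counted, and that $t_I$ and $t_J$ differ by a factor of at most $r\le b$. Let $B$ be the block of $J$ containing $0$. By (3) and (6),
$$\varepsilon|J|t_J\le qS_B(t_J)\le r|I|t_J+b^2t_I|B|\le r|I|t_J+\tfrac12\varepsilon|J|t_J .$$
Hence $|J|\le2r|I|/\varepsilon$.

Put $x=\max(p_0,q/M)$, so that $T_I\ge x$ for every counted $I$. For counted intervals with $T_I\le ux$, the number $t_I$ lies among at most $d=2+\log_2u$ consecutive powers of two. Split these powers into at most $1+d/\log_2b$ consecutive groups, each with at most $\log_2b$ members.

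For a group with $d'$ members, the lengths of the corresponding intervals differ by a factor of at most $2^{d'+1}/\varepsilon$. The reciprocals of the distinct lengths then sum to at most $\Lambda+d'$. Over all groups, the sum is at most $\Lambda+2d$.

Now use $|I|/R_I=q/T_I=(q/x)\int_0^11_{\{T_I\le x/y\}}dy$, and recall that $m$ intervals of length $m$ contain $0$. We get
$$\sum_{I\text{ counted}}\frac1{|I|R_I}\le\frac qx\int_0^1\{\Lambda+4+2\log_2(1/y)\}\,dy\le\frac qx(\Lambda+C).$$
The sum vanishes unless $H_0=0$, and $E[q/x;H_0=0]=\rho\log M+O(1)$. Apply (5), and remove the isolation by Lemma 1 as in Section 4.2. This gives
$$\operatorname{Av}(E\Gamma^h_m)\le\frac{\rho(\Lambda+C)}{(1-1/b)^2}\le\rho\{\log(1/\varepsilon)+C\}.\tag{9}$$

**Step 2: removing one block.** Fix $u$, and let $B$ be the $u$-th block of $[1,m]$. Let $O^-$ and $O^+$ be the parts of $[1,m]$ to the left and right of $B$ at distance at least $g=\lfloor\sqrt m\rfloor$ from it. Put $O=O^-\cup O^+$ and $\bar Y_A(t)=qS_A(t)/(mt)$.

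Fix $\tau\in(0,1)$. Let $t_j=2^{-j}$ and $\mathcal J_m=\{j:q/m\le t_j\le\tau\}$. The *grid at scale $j$* consists of the points $c_it_j$, where $c_i=2^{(i-k)/k}$ for $1\le i\le k$. Let $Z_j$ be the maximum of $\bar Y_O$ on this grid.

The *record* of $O^\pm$ at scale $j$ lists the values of $\bar Y_{O^\pm}$ on the grid, rounded down to multiples of $1/k$ and capped at $2$. It takes at most $Q=(2k+1)^k$ values. Let $\widehat Z_j$ be the largest entry of the sum of the two records. Then
$$\min(2,Z_j-2/k)\le\widehat Z_j\le Z_j.$$
Let $j^*$ be the least $j\in\mathcal J_m$ with $\widehat Z_j>1$. Put $v_j=\min\{1,4Y_B^0(t_j)/k\}$, so that $Ev_j\le4\rho/k$. Set $v_{j^*}=0$ if $j^*$ does not exist.

Discard the event that $T_m>\tau/2$. Also discard the event that the gap $[1,m]\setminus(B\cup O)$ has $\bar Y(t_j)>1/k$ for some $j\in\mathcal J_m$. The first has probability $o(1)$. By Markov's inequality, the second has probability at most $2gk|\mathcal J_m|/m=o(1)$.

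Suppose $T_m\in(t_j/2,t_j]$ and $B$ is not heavy. Then $j\in\mathcal J_m$, the block contributes at most $v_j$ to $\Gamma_m$, and $Y_B(t_j)<2k\varepsilon$. By (3), $Z_{j'}<1$ for $j'<j$, and
$$\bar Y_O(T_m)\ge1-\{4Y_B(t_j)+2\}/k.$$
Passing to the grid loses at most $1/k$, and rounding loses at most $2/k$. So either $j^*=j$, or
$$1-\{4Y_B(t_j)+5\}/k\le\widehat Z_j\le1.$$

Define $\mathcal E_{j,l}=\{1-2^{l+4}/k\le\widehat Z_j\le1\}$, and
$$X_{j,1}=v_j1\{Y_B(t_j)<4,\ Y^0_B(t_j)\ge8\rho\},\qquad X_{j,l}=v_j1\{2^l\le Y_B(t_j)<2^{l+1}\}\quad(l\ge2).$$
Outside the discarded events, the contribution of $B$ to $\Gamma_m-\Gamma_m^h$ is at most
$$\frac{32\rho}k+v_{j^*}+\sum_{j\in\mathcal J_m}\ \sum_{l\ge1:\ 2^l\le2k\varepsilon}X_{j,l}1_{\mathcal E_{j,l}}.\tag{10}$$

Call an event a *rectangle* if it is the intersection of an event on $O^-$ and an event on $O^+$. Let $X\in[0,1]$ depend only on $B$, and let $\mathcal E$ be a disjoint union of $n$ rectangles. Three uses of the mixing inequality for each rectangle give
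$$|E[X1_{\mathcal E}]-EX\,P(\mathcal E)|\le3n\alpha(g).\tag{11}$$

**Step 3: the term $v_{j^*}$.** Let $\mathcal A^\pm$ be the set of $j\in\mathcal J_m$ such that $Y_{O^\pm}>1$ somewhere on the grid at scale $j$. It is empty when $O^\pm$ is empty. Otherwise $|O^\pm|$ is comparable to $m$. Lemma 3(b) with $y=1$, summed over the grid points, shows that $\operatorname{Av}(E|\mathcal A^\pm|)<\infty$.

If $\widehat Z_j>1$, then $j\in\mathcal A^-\cup\mathcal A^+$. So $j^*$ is determined by the two sets and by both records at the scales in their union. Prescribing these data defines a rectangle.

The event $\{|\mathcal A^-|\le s,\ |\mathcal A^+|\le s\}$ is thus partitioned into at most $(|\mathcal J_m|+1)^{2s}Q^{4s}$ rectangles, and $j^*$ is constant on each. By (11) and (2), for every fixed $s$,
$$Ev_{j^*}\le4\rho/k+(E|\mathcal A^-|+E|\mathcal A^+|)/s+o(1).$$
Letting $s\to\infty$ after averaging gives $\operatorname{Av}(Ev_{j^*})\le4\rho/k$.

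**Step 4: the events $\mathcal E_{j,l}$.** We claim that, for $\zeta\ge1/k$,
$$\limsup_{N\to\infty}\ \sup_{j\ge0}\frac1N\sum_{N\le m<2N}P(|Z_j-1|\le\zeta)\le C(\zeta/\varepsilon)^{1/7}.\tag{12}$$
Take any sequence of pairs $(N,j)$ with $N\to\infty$, and consider the processes
$$s\mapsto\big(qS_{\lfloor Ns\rfloor}(c_it_j)/(Nt_j)\big)_{i\le k}.$$
Their increments lie in the cone of Lemma 4. The $i$-th coordinate of the increment over $(s,s']$ has mean at most $\kappa c_i(s'-s+1/N)$. Along a subsequence, the finite-dimensional laws therefore converge, first at rational times and then, by the same bound, at all times.

The limit $X$ is stochastically continuous and has stationary increments. Its increments are also independent: deleting $\lfloor\sqrt N\rfloor$ indices at each junction changes them by $o(1)$ in mean, and $\alpha(\lfloor\sqrt N\rfloor)\to0$. By Fatou's lemma, $X$ satisfies the hypotheses of Lemma 4.

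For $m=\lfloor Ns\rfloor$ with $s\in[1,2)$, the variable $Z_j$ converges in law to $\max_iX_i(s')/(c_is)$, where $s'=(1-1/k)s$. If this limit is within $\zeta$ of one, then $|D(s')|\le4\zeta$. The portmanteau theorem, Fatou's lemma and Lemma 4 now give (12).

**Step 5: summation.** Each $\mathcal E_{j,l}$ is a disjoint union of at most $Q^2$ rectangles, and it is contained in $\{|Z_j-1|\le2^{l+4}/k\}$. By (11) and (2), the double sum in (10) has expectation
$$\sum_{j,l}EX_{j,l}\,P(\mathcal E_{j,l})+o(1).$$

On each dyadic range of $m$, bound $EX_{j,l}$ by its maximum over that range, and apply (12) to the other factor. Then sum the maxima over the ranges by Lemma 3. This is possible because $|B|$ is within a factor two of $m/k$.

For $l\ge2$ use Lemma 3(a) with $y=2^l$. For $l=1$ we have $X_{j,1}\le(16/k)1\{Y_B^0(t_j)\ge8\rho\}$, and we use Lemma 3(b) for the null sequence, with $q'=q/(2\rho)$ and $y=4$.

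There are at most $\log_2M+O(1)$ scales. The logarithmic average of the expected double sum is therefore at most
$$\frac Ck\Big\{(k\varepsilon)^{-1/7}+\rho\sum_{l\ge2:\ 2^l\le2k\varepsilon}\Big(\frac{2^l}{k\varepsilon}\Big)^{1/7}\Big\}+C_k\sum_{t_j\le\tau}e(t_j),$$
where $C_k$ does not depend on $\tau$. The geometric sum is bounded by an absolute constant.

Add (10) over the $k$ blocks and let $\tau\downarrow0$. We obtain
$$\operatorname{Av}\big(E(\Gamma_m-\Gamma_m^h)\big)\le C\rho+C(k\varepsilon)^{-1/7}.$$
Adding (9) and letting $k\to\infty$ proves (8). ∎

### 4.5 Proof of Theorem 2(ii)

We use sequences made of runs of repeated values, a familiar device in extreme value theory (Smith, 1988; Borovkov and Novak, 2010).

**Run sequences.** Let $\pi$ be the prescribed law of $(H,p)$. Let $K$ be a positive integer-valued function of $(H,p)$, and put $\gamma=\int K^{-1}d\pi$. Draw independent states from $d\pi/(\gamma K)$, repeat each state $K$ times, and take the stationary version of the resulting regenerative sequence. Its marginal law is $\pi$.

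Suppose the run length has an exponential moment and equals one with positive probability. Then the first common renewal of two independent stationary copies has an exponential tail (Lindvall, 1992, Chapter II). Switching to the second copy at that time shows that $\alpha(n)$ decays exponentially.

The runs covering indices $1$ and $m$ have states of law $\pi$. They add $o_P(1)$ to $\sup_tY_m(t)$, and with probability tending to one they contain no p-value below a given level tending to zero. We may therefore ignore them.

With probability tending to one, the number of other runs lies between two deterministic integers of the form $\gamma m(1+o(1))$. So counts may be bounded above and below using that many independent runs.

**The construction.** Constants may now depend on $a,F,\rho$. Fix a large integer $N$, and put $\delta=N^{-1/2}$ and $\omega=\exp(N^{1/4})$. For $s\ge1$ and $0\le i,j<N$, let
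$$x=x_{sji}=\exp\{\delta(-sN^2+Nj+i)\}.$$
The intervals $(x,e^\delta x]$ partition $(0,1]$. Each gives a null cell and a non-null cell of states. On a cell, set $K=\lceil x\mu\rceil$, where
$$\mu=\exp\{\delta(sN^2+Ni+j)\}\ \text{ (null cell)},\qquad \mu=\exp\{\delta(sN^2+Ni)\}\ \text{ (non-null cell)}.$$

For fixed $N$ the function $K$ is bounded, and $K=1$ when $i=j=0$. So the sequence mixes exponentially. Also $K=(1+o(1))x\mu$ uniformly as $N\to\infty$, because $x\mu$ either equals one or is at least $e^{\delta N}$.

Write $\log m=\delta(s_*N^2+Ni_*+j_*)$, with $s_*$ and $i_*$ integers and $i_*,j_*\in[0,N)$. Consider only those $m$ for which $i_*,j_*\in[N^{3/4},N-N^{3/4}]$. They have logarithmic density $1-O(N^{-1/4})$. Below, limits are taken as $m\to\infty$ and then $N\to\infty$, uniformly in such $i_*,j_*$.

There are three kinds of cells.

*Rare cells* have $(s,i)>(s_*,i_*)$ in lexicographic order. A cell has expected number of runs $O(m/\mu)$, and the sum of $m/\mu$ over rare cells is $O(N^2/\omega)$. With probability tending to one, they are all empty.

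*Critical cells* are the $N$ null cells with $(s,i)=(s_*,i_*)$. Their numbers of runs are asymptotically independent Poisson variables with means $(1+o(1))\delta w_j$, where
$$w_j=(1-a)m/\mu=(1-a)e^{-\delta(j-j_*)}.$$
Let $J$ be the largest occupied index. Since $\sum_{j'\ge j}\delta w_{j'}=(1+o(1))w_j+o(1)$, the variable $w=w_J$ converges in law to a standard exponential. With probability tending to one, cell $J$ holds exactly one run.

*Common cells* are all the others. The number of p-values in such a cell has variance $O(mx^2\mu)$, and the sum of $\mu/m$ over common cells is $O(N^2/\omega)$. By Chebyshev's inequality, with probability $1-O(N^4/\omega)-o(1)$, each of them holds $m\pi(\text{cell})+O(mx/N)$ p-values. Over the cells with $x<t$, these errors sum to $O(mtN^{-1/2})$.

Now let $x=x_{s_*Ji_*}$. The critical cells with $j<J$ lie below $x/\omega$. By Markov's inequality, conditionally on $J$ in the Poisson approximation, they contain $o_P(mx)$ p-values. The run in cell $J$ has length $(1+o(1))(1-a)mx/w$. Since $qG(t)/t\to\kappa$,
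$$\frac{qS_m(e^\delta x)}{mx}=\kappa+\frac\rho w+o_P(1),\qquad \frac{qV_m(e^\delta x)}{mx}=\rho+\frac\rho w+o_P(1).$$

There are no p-values in $(e^\delta x,\omega x]$, because this range is covered by rare cells. Uniformly in $t>\omega x$, we have $Y_m(t)\le\kappa+o_P(1)$.

Put $\lambda=\rho/(1-\kappa)$. When $w$ lies in a compact subset of $(0,\lambda)$, the quantity $\kappa+\rho/w$ is bounded away from one and exceeds it. Up to an event of vanishing probability, the method then rejects exactly the p-values not exceeding $e^\delta x$. Therefore
$$\frac W\rho\ge L:=\int_0^\lambda\frac{1+w}{\rho+\kappa w}\,e^{-w}\,dw.$$

**Estimating $L$.** Since $(1+w)e^{-w}\ge1-w$,
$$L\ge\int_0^{\min(\lambda,1)}\frac{1-w}{\rho+w}\,dw\ge\log\frac1{1-\kappa+\rho}-1.$$
This proves the first inequality of the theorem for $\kappa\ge1/2$.

Next, using $\rho+\kappa\lambda=\lambda$,
$$L-1=\frac{1-(1+\lambda)e^{-\lambda}}\lambda+(\kappa-\rho)\int_0^\lambda\frac{(1-w/\lambda)e^{-w}}{\rho+\kappa w}\,dw.$$
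Both terms are nonnegative. The part of the last integral over $[0,\rho/2]$ is at least an absolute positive constant, which gives $L-1\ge c\kappa$ when $\kappa\ge3\rho/2$. Otherwise $2\kappa/3\le\rho\le\lambda\le2$, and the first term is at least $c\kappa$. This proves the second inequality.

Finally, for $\kappa<1/2$ the logarithm in the statement is at most $2\kappa$, so the first inequality follows from $L\ge1$. ∎

### 4.6 Proof of Theorem 3

(i) Put $K_r=\lceil e^{3r^3}\rceil$ and $y_r=x_re^{2r^3}$. Choose $1=x_0>x_1>\cdots$ decreasing so fast that
$$y_r<x_{r-1},\qquad\sum_ry_re^{K_r}<\infty,\qquad K_{r-1}r^2x_r/x_{r-1}\to0.$$
Use the run sequence with the following lengths:

- $K=K_r$ for non-null $p\in(x_r,y_r]$;
- $K=\lceil p/x_r\rceil$ for null $p\in(x_r,x_re^{r^3}]$;
- $K=1$ for all other states.

The run length has an exponential moment, so the sequence mixes exponentially.

Let $r^{-2}\le mx_r\le r^{-1}$ and $r\to\infty$. By first moments, with probability tending to one there is no p-value up to $x_r$ and no non-null p-value up to $y_r$.

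The expected number of null runs in $(x_r,x_re^{r^3}]$ is at least a constant times $mx_rr^3\ge r$. So one occurs with probability tending to one. If its value is $p$, its length is at least $rmp$, and this forces a rejection once $r\ge1/q$.

It remains to locate the threshold. Omit the states just shown to be absent. Then $Y_m(t)$ has mean at most $\kappa+o(1)$. Its variance is $O(e^{r^3}/(mt))$ for $y_r\le t\le x_{r-1}$, and $O(K_{r-1}/(mt))$ for $t>x_{r-1}$.

Apply Chebyshev's inequality on a geometric grid starting at $y_r$, with fixed ratio in $(1,1/\kappa)$. The bounds sum to $o(1)$, so $T_m\le y_r$ with probability tending to one.

Hence $P(\Gamma_m=1)\to1$ uniformly over these $m$. They form a fraction $1-o(1)$ of the integers up to $1/(rx_r)$, which proves both assertions.

(ii) We use the extremal configuration of Hommel (1983) within small groups. For $k\ge2$, divide the indices in $[2^k,2^{k+1})$ into consecutive groups of size $d_k$, the power of two in $(k/2,k]$. All groups are independent, and $p_1,p_2,p_3$ are independent uniform variables. Put $x_k=\rho2^{-k-2}$.

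A group has type $l\in\{1,\dots,d_k\}$ with probability $d_kx_k/l$, and type $0$ otherwise. In a group of type $l$, a uniformly chosen set of $l$ members receives p-values uniform on $((l-1)x_k,lx_k]$. The other members receive independent p-values uniform on $(d_kx_k,1]$. Every p-value is then uniform on $(0,1]$.

At most one group meets both sides of a gap of length $n$, and such a group has $k>n$. Its law is within $O(k^22^{-k})$ of a product law in total variation. So $\alpha(n)$ decays exponentially.

Let $2^{k+1}\le m<2^{k+2}$. A group of type $l\ge1$ in the $k$-th range contains $l$ p-values not exceeding $\rho l/m$, and so forces a rejection. The number of such groups is binomial, with mean $(\rho/4)\sum_{l\le d_k}1/l\to\infty$. All hypotheses are true, so $\mathrm{FDR}_m\to1$. ∎

## References

Benjamini Y. and Hochberg Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing, *Journal of the Royal Statistical Society B*, 57, 289–300.

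Benjamini Y. and Yekutieli D. (2001) The control of the false discovery rate in multiple testing under dependency, *Annals of Statistics*, 29, 1165–1188.

Borovkov K. and Novak S. (2010) On limiting cluster size distributions for processes of exceedances for stationary sequences, arXiv:1004.4955.

Chi Z. (2007) On the performance of FDR control: constraints and a partial solution, *Annals of Statistics*, 35, 1409–1431.

Clarke S. and Hall P. (2009) Robustness of multiple testing procedures against dependence, *Annals of Statistics*, 37, 332–358.

Erdős P. (1945) On a lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society*, 51, 898–902.

Farcomeni A. (n.d.) Asymptotic control of the False Discovery Rate under dependence, Università "La Sapienza", Roma.

Ferreira J.A. and Zwinderman A.H. (2006) On the Benjamini–Hochberg method, *Annals of Statistics*, 34, 1827–1849.

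Genovese C. and Wasserman L. (2002) Operating characteristics and extensions of the false discovery rate procedure, *Journal of the Royal Statistical Society B*, 64, 499–517.

Gontscharuk V. and Finner H. (2013) Asymptotic FDR control under weak dependence: a counterexample, *Statistics and Probability Letters*, 83, 1888–1893.

Hommel G. (1983) Tests of the overall hypothesis for arbitrary dependence structures, *Biometrical Journal*, 25, 423–430.

Lindvall T. (1992) *Lectures on the Coupling Method*, Wiley.

Lubell D. (1966) A short proof of Sperner's lemma, *Journal of Combinatorial Theory*, 1, 299.

Shang Z. and Guo W. (2026) A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations, arXiv:2611.32898.

Smith R.L. (1988) A counterexample concerning the extremal index, *Advances in Applied Probability*, 20, 681–683.

Storey J.D., Taylor J.E. and Siegmund D. (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach, *Journal of the Royal Statistical Society B*, 66, 187–205.

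Su W.J. (2018) The FDR-linking theorem, arXiv:1812.08965.

van der Vaart A.W. and Wellner J.A. (1996) *Weak Convergence and Empirical Processes*, Springer.

Wu W.B. (2008) On false discovery control under dependence, *Annals of Statistics*, 36, 364–380.
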